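\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem*{thmA}{Theorem A}

\newcommand{\WSP}{\mathrm{WSP}}
\newcommand{\N}{\mathbb N}

\begin{document}

\title{A Conditional Running-Time Trichotomy for the Workflow Satisfiability Problem over Finite User-Independent Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Workflow Satisfiability Problem (WSP), each of $k$ steps must be given to an authorized user so that certain constraints hold. Time $O^*(2^k)$ suffices for regular constraints and $O^*(2^{k\log k})$ for user-independent ones. Gutin and Wahlstr\"om (2016) matched both bounds under the Strong Exponential Time Hypothesis, but this does not tell us which constraints cause the factor $\log k$. We study this question for every finite user-independent language, using two nested classes that we call \emph{locally regular} and \emph{centred}.

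Locally regular languages can be solved in time $O^*(2^{O(k)})$. For any other language, that running time would solve 3-SAT with $N$ clauses in time $2^{O(N/\log N)}$. Centred languages can be solved in time $O^*(2^{O(k\log^{1-\delta}k)})$, with $\delta>0$ depending on the arity; this uses an algorithm from a recent preprint on the refutation of the Exponential Time Hypothesis. A language of arity at most 8 that is not centred has no $O^*(2^{o(k\log k)})$ algorithm unless $k\times k$ \textsc{Clique} has one. For larger arities we prove the same bound under an additional hardness assumption, introduced here, on a constraint problem on grids.
\end{abstract}

\section{Introduction}

The Workflow Satisfiability Problem (WSP) models a basic question of access control: can the $k$ steps of a business process be shared among $n$ users without breaking any security rule? Since $k$ is typically small, Wang and Li~\cite{WL} proposed it as a parameter. Two running times have dominated the subject: $O^*(2^k)$ for \emph{regular} constraints~\cite{CGY} and $O^*(2^{k\log k})$ for \emph{user-independent} constraints~\cite{CCGGJ}.\footnote{Logarithms are binary, and $O^*$ suppresses factors polynomial in the input size. Constants may depend on the constraint language. All algorithms and reductions are deterministic.} Gutin and Wahlstr\"om~\cite{GW} showed that the Strong Exponential Time Hypothesis (SETH) forbids improving either exponent by a constant factor.

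These lower bounds concern each family as a whole. A workflow system, however, offers particular types of rules, and its designer needs to know what those types cost. Moreover, preprints of October 2026~\cite{Ant,OAI} refute the Exponential Time Hypothesis (ETH), and with it SETH. In this paper we sort all finite sets of user-independent constraint types into three classes, and give an algorithm or a hardness reduction on each side of the two boundaries.

The rest of this section defines the problem and the classes, reviews earlier work and states our results. Section~\ref{sec:upper} contains the algorithms and Section~\ref{sec:lower} the reductions.

\paragraph{WSP.}
An instance consists of a set $S$ of $k$ \emph{steps}, a set $U\subseteq\N$ of $n$ \emph{users}, an arbitrary \emph{authorization list} of users for each step, and a set of constraints. A \emph{plan} is a map $\pi\colon S\to U$. It is \emph{authorized} if it respects the lists, \emph{eligible} if it satisfies the constraints, and \emph{valid} if it is both. The task is to decide whether a valid plan exists.

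A relation $R$ over $\N$ is \emph{user-independent} if it is invariant under all permutations of $\N$. A \emph{language} $\Gamma$ is a finite set of such relations, and $r\ge2$ will always be an upper bound on their arities. As in~\cite{GKW}, $\WSP(\Gamma)$ is the problem in which every constraint has the form $R(s_1,s_2,\dots)$ with $R\in\Gamma$, where steps may be repeated. These steps form the \emph{scope} of the constraint.

The \emph{pattern} of a plan or tuple is the partition of its steps or coordinates into \emph{blocks} of equal value. Only the pattern matters for a user-independent constraint. We therefore also regard $R$ as a set of partitions, speak of eligible partitions, and allow plans with values outside $U$ when only eligibility is at issue. We write $P\le Q$ if $P$ refines $Q$.

\paragraph{WSP Constraints.}
A constraint is \emph{regular} if a partition of its scope satisfies it whenever each of its blocks is a block of some satisfying partition~\cite{CGY}. We introduce two larger families. A language belongs to a family if all its relations do.

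A relation $R$ is \emph{locally regular} if every constraint $R(s_1,s_2,\dots)$ that is satisfied by injective plans is regular. Equivalently, if $P\in R$, $P\le Q$, and every block of $Q$ is a block of some $Q'\in R$ with $P\le Q'$, then $Q\in R$. Regular relations have this property, and so do all relations closed under merging blocks.

For the second family, let $a$ be a tuple of users. A \emph{handover} is a map $h$ from a nonempty set of users occurring in $a$, its \emph{givers}, to $\N$. Its values are its \emph{receivers}, and they need not occur in $a$. Performing $h$ replaces every occurrence of each giver $u$ by $h(u)$. Consider handovers $h_1,\dots,h_q$, $q\ge1$, with pairwise disjoint sets of givers, such that no receiver of any of them is a giver of any of them. For $I\subseteq[q]=\{1,\dots,q\}$, let $a^I$ be the result of performing $h_i$ for all $i\in I$. The handovers form a \emph{conflict of order $q$} for $R$ at $a$ if
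\[
a^I\in R\quad\text{for all } I\subsetneq[q],\qquad\text{but}\qquad a^{[q]}\notin R.
\]
The conflict is \emph{scattered} if no user is a receiver of all $q$ handovers; this forces $q\ge2$. The relation is \emph{centred} if it has no scattered conflict.

Every locally regular relation is centred. Indeed, in a conflict some user $w$ holds a block of $a^{[q]}$ that is not a block of any $a^I$ with $I\ne[q]$, and then $w$ is a receiver of every $h_i$.

Three similar-looking rules separate the families.
\begin{itemize}
\item The rule $s_1\ne s_2\to s_3=s_4$ is closed under merging, so it is locally regular. It is not regular.
\item The rule $s_1=s_2\to s_3=s_4$ is not locally regular, but it is centred. In a conflict its conclusion is false in every $a^I$, so its premise holds only in $a^{[q]}$. Hence the final user of $s_1$ and $s_2$ is a receiver of every handover.
\item The rule $s_1=s_2\to s_3\ne s_4$ has a scattered conflict of order 2.
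\end{itemize}
Among the counting constraints studied in~\cite{KPGG}, ``at most $p$ users perform these steps'' is closed under merging. ``At least $p$ users'', on more than $p\ge3$ steps, has a scattered conflict of order 2: start with $p+1$ users and merge two disjoint pairs.

\paragraph{FPT Algorithms and Hardness for the WSP.}
The $O^*(2^k)$ algorithm is due to Crampton \emph{et al.}~\cite{CGY}. Cohen \emph{et al.}~\cite{CCGGJ} gave the $O^*(2^{k\log k})$ algorithm, and a reduction from $k\times k$ \textsc{Independent Set} showing that some user-independent constraints are hard. Gutin \emph{et al.}~\cite{GKW} classified regular languages by the existence of polynomial kernels. We know of no earlier classification of user-independent languages by the order of the exponent.

The refutation of ETH solves 3-SAT with $N$ clauses in time $2^{O(N/\sqrt{\log N})}$~\cite{Ant}, the best bound we know. We use one result from this line of work. It is the special case of \cite[Theorem 27]{Gaspers}, from a preprint of Gaspers, in which solutions are counted modulo $2^{L+1}$.

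\begin{thmA}
Consider a system of constraints on Boolean variables whose arities are at most $B$ and sum to $L$. Its satisfiability can be decided with $2^{O(L/\sqrt{\log(2+L/B)})}$ operations, each of which is an evaluation of a constraint or takes time polynomial in $L$.
\end{thmA}

In $k\times k$ \textsc{Clique}~\cite{LMS} we are given a graph on $[k]\times[k]$ and seek a clique with one vertex in each row. The new algorithms are not known to solve it in time $2^{o(k\log k)}$. Szeider has proposed the hypothesis that no algorithm does, while observing that sufficiently sparse instances can now be solved that fast; see \cite[Section 1.1]{Molter}.

For languages of large arity we need a further problem, which we call \textsc{$q$-Grid CSP} ($q\ge3$). Its variables are the $K=qM^{q-1}$ axis-parallel lines of the grid $[M]^q$, and their domain is $[d]$, where $d=\lfloor M^{1/4}\rfloor$. Some grid points carry a constraint, which is an arbitrary relation on the $q$ lines through the point. Each line contains at most $d$ such points. Exhaustive search takes time $2^{\Theta(K\log K)}$.

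\paragraph{Results.}
We prove the following for every language $\Gamma$.
\begin{enumerate}
\item If $\Gamma$ is locally regular, then $\WSP(\Gamma)$ can be solved in time $O^*(2^{O(k)})$ (Theorem~\ref{thm:local}).
\item If $\Gamma$ is centred, then, using Theorem~A, it can be solved in time $O^*(2^{O(k(\log k)^{1-1/(4r^2)})})$ (Theorem~\ref{thm:centred}).
\item If $\Gamma$ is not locally regular, then time $O^*(2^{O(k)})$ would give time $2^{O(N/\log N)}$ for 3-SAT. Even $O^*(2^{o(k\sqrt{\log k})})$ would improve on the bound of~\cite{Ant} (Theorem~\ref{thm:sat}).
\item If $\Gamma$ is not centred, let $q$ be the least order of a scattered conflict. Then time $O^*(2^{o(k\log k)})$ would give time $2^{o(k\log k)}$ for $k\times k$ \textsc{Clique} if $q=2$, and time $2^{o(K\log K)}$ for \textsc{$q$-Grid CSP} if $q\ge3$. If $r\le8$, then $q=2$ (Theorem~\ref{thm:hard}).
\end{enumerate}
Thus, given Theorem~A and Szeider's hypothesis, a language of arity at most 8 admits time $O^*(2^{o(k\log k)})$ \emph{if and only if} it is centred. The same holds for all arities if, in addition, no \textsc{$q$-Grid CSP} can be solved in time $2^{o(K\log K)}$. This last assumption is new, and we have not derived it from Szeider's hypothesis.

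Only the second result uses Theorem~A. Some such ingredient is unavoidable: by Theorem~\ref{thm:sat}, an $O^*(2^{o(k\log k)})$ algorithm for the rule $s_1=s_2\to s_3=s_4$ alone refutes ETH.

\section{Upper Bounds}\label{sec:upper}

Locally regular languages need only a branching rule, which Jonsson and Lagerkvist~\cite{JL} used for equality constraints without authorization lists.

\begin{theorem}\label{thm:local}
If $\Gamma$ is locally regular, then $\WSP(\Gamma)$ can be solved in time $O^*(\max\{2,\binom r2\}^k)$.
\end{theorem}
\begin{proof}
Start with the partition $P$ of $S$ into singletons. If $P$ violates a constraint, then every eligible $Q\ge P$ joins two steps of its scope that $P$ separates. Branch on the at most $\binom r2$ such pairs and merge their blocks. If $P$ is eligible after $j$ merges, contract each block to one step, intersecting the authorization lists. Every constraint is now satisfied by injective plans and is therefore regular. The algorithm of~\cite{CGY} finishes in time $O^*(2^{k-j})$. There are at most $\binom r2^j$ branches with $j$ merges.
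\end{proof}

We turn to centred languages. An instance may have about $k^r$ constraints, far too many for Theorem~A. We show that, once a small part of a solution is guessed, the remaining dependencies between steps are captured by a few graphs of low degree. For a centred language, each user can then check the constraints by inspecting only steps that are close to its own in these graphs. Guessing a small part of a solution to obtain sparsity is in the spirit of the sparsification lemma~\cite{IPZ} and of the container method, which Koana \emph{et al.}~\cite{KKN} combined with the new SAT algorithms.

Fix
\[
\eta=(\log k)^{-1/(4r^2)},\qquad \Delta=\lceil\eta^{-2(r-1)}\rceil,\qquad t=\lceil k^\eta\rceil .
\]
By~\cite{CCGGJ} we may assume that $k$ exceeds any given constant. In particular, $r\eta^2\le1/4$.

A \emph{state} is a pair $(P,T)$, where $P$ is an eligible partition of $S$ and $T\subseteq P$ is a set of \emph{pinned} blocks. It \emph{fits} a plan $\pi$ if $\pi$ is constant on each block and gives distinct users to distinct pinned blocks. In that case, for $X\subseteq P\setminus T$, let $\pi^X$ be the plan that agrees with $\pi$ on the blocks in $T\cup X$ and gives every other block a new user of its own. The plan $\pi^\emptyset$ has pattern $P$, so it is eligible.

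For a constraint $c$, let $L_c$ be the set of unpinned blocks meeting its scope. We say that $c$ \emph{avoids} a set $Z\subseteq P\setminus T$ if $L_c\cap Z=\emptyset$. A graph $H$ on $P\setminus T$ \emph{certifies} $c$ if $\pi^X$ satisfies $c$ whenever $X$ is a union of components of $H[L_c]$.

If $\pi$ is eligible, we can \emph{pin} a set $X\subseteq P\setminus T$ as follows. First merge the blocks of $T\cup X$ that have the same user under $\pi$, and declare all blocks arising from $T\cup X$ pinned. Then \emph{repair} the partition: as long as it violates a constraint, take the first such constraint and merge two blocks that meet its scope and have the same user under $\pi$. Such blocks exist because $\pi$ satisfies the constraint. The merged block is pinned if one of the two was. The outcome is again a state that fits $\pi$.

\begin{lemma}\label{lem:alt}
Let $(P,T)$ be a state that fits an eligible plan $\pi$. Then at least one of the following holds.
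\begin{enumerate}
\item[(i)] There are a set $Z\subseteq P\setminus T$ with $|Z|\le\eta k$ and a graph $H$ of maximum degree at most $r\Delta$ that certifies every constraint avoiding $Z$.
\item[(ii)] There is a nonempty set $X$ such that pinning $X$ decreases $|P|$ by more than $|X|/(16r^3\eta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We build a sequence of triples $(c_j,Y_j,W_j)$ such that $L_{c_j}$ is the disjoint union of $Y_j$ and $W_j$, and $\pi^{Y_j}$ violates $c_j$. At any moment, $H$ is the union of the complete bipartite graphs between $Y_j$ and $W_j$, and $Z$ is the set of blocks that lie in $L_{c_j}$ for $\Delta$ indices $j$.

Suppose that some constraint $c$ avoids $Z$ and is not certified. Choose a union $Y$ of components of $H[L_c]$ such that $\pi^Y$ violates $c$, and append $(c,Y,L_c\setminus Y)$. Both parts are nonempty, since $\pi^\emptyset$ and $\pi$ satisfy $c$. No earlier edge joins the two parts, so the bipartite graphs are pairwise edge-disjoint. Every block is used at most $\Delta$ times. Hence the process stops, and $H$ has maximum degree at most $r\Delta$. If $|Z|\le\eta k$ at the end, then (i) holds.

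Otherwise there are more than $\eta k\Delta/r$ triples. So for some $s\in[r-1]$ the set $J=\{j:|Y_j|=s\}$ has more than $\eta k\Delta/r^2$ elements. Define $p$ by $p^s=1/(4r\Delta)$, and note that $p\le\Delta^{-1/(r-1)}\le\eta^2$. Put each unpinned block into $X$ independently with probability $p$. Call $j\in J$ \emph{active} if $Y_j\subseteq X$. Call it \emph{good} if, in addition, $W_j$ is disjoint from $X$ and from $W_{j'}$ for every other active $j'\in J$.

At most $r\Delta$ other sets $W_{j'}$ meet $W_j$. For each of them, edge-disjointness gives $Y_j\cap Y_{j'}=\emptyset$. Conditioned on being active, $j$ therefore fails to be good with probability at most $rp+r\Delta p^s\le1/2$. The number $g$ of good indices satisfies
\[
\mathbb E\,g\ \ge\ \frac{|J|p^s}{2}\ >\ \frac{\eta k}{8r^3}\ \ge\ \frac{\mathbb E|X|}{8r^3\eta}.
\]
Fix $X$ with $g>|X|/(8r^3\eta)$. Then $g\ge1$, so $X\ne\emptyset$. Let $P'$ be the partition obtained by pinning $X$.

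Let $j$ be good. If every block of $W_j$ were still a block of $P'$, then $P'$ and $\pi^{Y_j}$ would induce the same partition on the scope of $c_j$. This is impossible, as $P'$ is eligible. The sets $W_j$ of good indices are disjoint, so at least $g$ blocks of $P$ take part in merges. Hence $|P|-|P'|\ge g/2$, which gives (ii).
\end{proof}

Next we remove the exceptional set $Z$ by using $r+1$ states, and show that these states can be guessed.

\begin{lemma}\label{lem:list}
In time $O^*(2^{O(\eta k\log k)})$ one can compute a list of sequences $(P_i,T_i,Z_i)_{i=0}^r$ with the following properties. In each sequence, every $(P_i,T_i)$ is a state with $|T_i|=O(\eta k)$, we have $Z_i\subseteq P_i\setminus T_i$, and every constraint avoids some $Z_i$. For every eligible plan $\pi$, the list contains a sequence such that, for all $i$:
\begin{itemize}
\item $(P_i,T_i)$ fits $\pi$, and every set $\pi^{-1}(u)$ with more than $k/t$ steps belongs to $T_i$;
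\item some graph $H_i$ on $P_i\setminus T_i$ of maximum degree at most $r\Delta$ certifies all constraints avoiding $Z_i$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix $\pi$. Make each set $\pi^{-1}(u)$ with more than $k/t$ steps a pinned block, leave the other steps as singletons, and repair. Then apply Lemma~\ref{lem:alt} repeatedly. If (i) holds, output $(P,T,Z)$ as the next term and pin $Z$. Otherwise pin the set $X$ given by (ii). Stop after $r+1$ terms.

A step in a pinned block stays in a pinned block. So the $r+1$ sets of steps covered by $Z_0,\dots,Z_r$ are disjoint, and every scope misses one of them. Since $|P|$ decreases by at most $k$ in total, the sets that we pin after the start have total size at most $(16r^3+r+1)\eta k$. At the start there are at most $t\le\eta k$ pinned blocks. This bounds $|T_i|$.

The process can be replayed from a short description, without knowing $\pi$. The initial blocks take $k\lceil\log(t+1)\rceil$ bits. Each block that we pin takes $O(\log k)$ bits, which name it and the pinned block that it joins, if any. Each of the at most $k$ repair merges takes $O(1)$ bits, since the violated constraint can be recomputed. The total is $O(\eta k\log k)$ bits. We decode all strings of this length and keep the sequences that have the properties required of every sequence in the list.
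\end{proof}

So far we have not used that $\Gamma$ is centred. Let $(P,T)$ be a state that fits a plan $\phi$, not necessarily eligible, and let $H$ be any graph on $P\setminus T$. A constraint $c$ \emph{passes the test at $u$} if $\phi^X$ satisfies $c$ whenever $X$ is a union of components of $H[L_c]$ each of which contains a block assigned to $u$.

\begin{lemma}\label{lem:test}
If $\Gamma$ is centred and $c$ passes the test at every $u$, then $\phi$ satisfies $c$.
\end{lemma}
\begin{proof}
Suppose not. Take a minimal set of components $X_1,\dots,X_q$ of $H[L_c]$ such that $\phi^{X_1\cup\dots\cup X_q}$ violates $c$. Since $P$ is eligible, $q\ge1$. Starting from $\phi^\emptyset$, let $h_i$ send the new user of each block in $X_i$ to the user of that block under $\phi$. By minimality these handovers form a conflict. They therefore have a common receiver $u$, and $c$ fails the test at $u$.
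\end{proof}

\begin{theorem}\label{thm:centred}
If $\Gamma$ is centred, then, using the algorithm of Theorem~A, $\WSP(\Gamma)$ can be solved in time $O^*\big(2^{O(k(\log k)^{1-1/(4r^2)})}\big)$.
\end{theorem}
\begin{proof}
The claimed time is $O^*(2^{O(\eta k\log k)})$. To \emph{guess} will mean to try all possibilities.

\emph{Guesses.} We use colour-coding. By~\cite{NSS}, in time $O^*(2^{O(k)})$ we can list colourings $U\to[k]$ such that every set of at most $k$ users is coloured injectively by one of them. Guess a colouring. Say that a set of steps is \emph{allowed for colour $u$} if it is empty or some user of colour $u$ is authorized for all of it. It suffices to look for an eligible $\phi\colon S\to[k]$ such that each $\phi^{-1}(u)$ is allowed for $u$.

Guess a sequence from Lemma~\ref{lem:list}. Guess an injective colouring of each $T_i$, so that no step receives two different colours. Guess a set of \emph{heavy} blocks that belong to every $T_i$, and check that each is allowed for its colour. Call their colours heavy too. Finally, guess a partition of the other colours into sets $C_1,\dots,C_t$. There are $O^*(2^{O(\eta k\log k)})$ possibilities in all. Let $S'$ be the set of steps outside the heavy blocks, and split it arbitrarily into sets $S_1,\dots,S_t$ of size at most $\lceil k/t\rceil$.

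\emph{Witnesses.} A \emph{witness} consists of a map $\phi\colon S\to[k]$, which extends the guessed colours and uses no heavy colour on $S'$, and graphs $H_i$ on $P_i\setminus T_i$ of maximum degree at most $r\Delta$. For every non-heavy colour $u$ and every $i$, we require:
\begin{enumerate}
\item[(W1)] $\phi^{-1}(u)$ is a union of blocks of $P_i$ and is allowed for $u$;
\item[(W2)] every constraint avoiding $Z_i$ passes the test at $u$ with respect to $(P_i,T_i)$ and $H_i$.
\end{enumerate}
Given a witness, every state fits $\phi$ by (W1). The tests at heavy colours hold trivially, because no unpinned block has such a colour. Every constraint avoids some $Z_i$, so $\phi$ is eligible by Lemma~\ref{lem:test}, and a valid plan exists.

Conversely, suppose that a valid plan exists, and let the heavy blocks be its blocks with more than $k/t$ steps. Lemma~\ref{lem:list} gives a witness for some guess. By distributing the other colours greedily, we may also assume that $|\phi^{-1}(C_b)|\le2k/t$ for all $b$. We call such a witness \emph{balanced}.

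\emph{Encoding.} Name each block by its first step, so that every $H_i$ becomes a graph on a subset of $S'$. The \emph{record} of $s\in S'$ consists of $s$, $\phi(s)$ and the lists of neighbours of $s$ in $H_0,\dots,H_r$. It takes $O(\Delta\log k)$ bits. A component of $H_i[L_c]$ has at most $r$ vertices. Hence (W1) and (W2) for $u$ can be checked in polynomial time from the records of the steps within distance $r-1$ of $\phi^{-1}(u)$ in $\bigcup_iH_i$.

For $a,b\in[t]$, guess a number $m_{ab}\le k$ and introduce Boolean variables that encode a list $M_{ab}$ of $m_{ab}$ records. There are $(k+1)^{t^2}=2^{o(k)}$ such guesses. Impose the following $2t$ constraints, each of which can be evaluated in polynomial time.
\begin{itemize}
\item For each $a$, a constraint on $M_{a1},\dots,M_{at}$. The lists contain only records of steps in $S_a$, and these are well formed and agree with the guesses. All records of the same step are equal. Every step of $S_a$ occurs in the list $M_{ab}$ for which $C_b$ contains its colour.
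\item For each $b$, a constraint on $M_{1b},\dots,M_{tb}$. Starting from a record with a colour in $C_b$, every step reached by following at most $r-1$ neighbour entries has its record in these lists. Each step with a colour in $C_b$ is listed in return by all its neighbours, in the same graph $H_i$. Conditions (W1) and (W2), computed from these records, hold for all $u\in C_b$.
\end{itemize}
In a solution, the first constraints define one record for each step of $S'$. They also ensure that the constraint for $b$ sees only these records, and sees all of $\phi^{-1}(C_b)$. The second constraints then ensure that the records describe a witness.

Conversely, given a balanced witness, let $M_{ab}$ list the steps of $S_a$ within distance $r-1$ of $\phi^{-1}(C_b)$. This is a solution. A ball of radius $r-1$ has $O(\Delta^{r-1})$ steps, so all row and column sums of $(m_{ab})$ are $O(\Delta^{r-1}k/t)$. We try only guesses that obey this bound.

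\emph{Running time.} After padding with unused variables, every constraint has the same arity $B=O(\Delta^rk\log k/t)$, and $L=2tB$. The exponent in Theorem~A is
\[
O\Big(\frac{\Delta^rk\log k}{\sqrt{\eta\log k}}\Big)
=O\big(\eta^{-2r(r-1)-1/2+2r^2}\,k\log k\big)=O(\eta k\log k),
\]
where we used $(\log k)^{-1/2}=\eta^{2r^2}$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Throughout this section, $\Gamma$ is not locally regular. An \emph{anchor} is a step with just one authorized user, and distinct anchors have distinct users. These are the fixed steps of~\cite{GW}. A \emph{dummy} is an anchor whose user is authorized for no other step. Each instance will have a constant number of dummies.

Some relation of $\Gamma$ is not closed under merging, so it contains a partition with two blocks whose merger leaves the relation. By placing steps $s$ and $s'$ on these blocks, and distinct dummies on the others, we can express $s\ne s'$.

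The reduction of~\cite{GW} represents a value by one free step joining one anchor. An arbitrary relation may insist that several steps move together, and we cannot afford separate steps for each value of each variable. Our first lemma lets the values share steps.

A \emph{switch type} consists of disjoint finite sets $X$ of \emph{roles} and $W$ of \emph{targets}, a map $h\colon X\to W$, and a distinguished role $x_0$. A \emph{switch} places distinct steps on the elements of $X\cup W$, with anchors on $W$. Under an authorized plan, it is \emph{off} if all its steps have distinct users. It is \emph{on} if the step in each role $x$ has the user of the anchor on $h(x)$.

Let $E$ be a set of \emph{items}. Suppose that each $e\in E$ has an anchor $\alpha_e(w)$ for every $w\in W$, and that all these anchors are distinct. A \emph{board} for $E$ over $[d]$ consists of the following.
\begin{itemize}
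\item There are $O(|E|)$ new steps, each with one role. Exactly $|E|$ of them have role $x_0$. These are called \emph{tokens}, and each has a \emph{label} in $[d]$. Tokens are constrained to have pairwise distinct users.
\item A new step of role $x$ is authorized for the users of the anchors $\alpha_e(h(x))$, $e\in E$. Unless it is a token, it is also authorized for one private user.
\item For each token $\tau$ and item $e$ there is a switch $G(\tau,e)$. It consists of $\tau$, one new step of each other role, and the anchors of $e$.
\end{itemize}
In a valid plan, each item $e$ has exactly one token with the user of $\alpha_e(h(x_0))$. We denote it by $\tau_e$ and call its label the \emph{value} of $e$. The authorization lists also ensure that the pattern of any switch refines the pattern that it has when it is on.

\begin{lemma}\label{lem:board}
For a fixed switch type, one can list $2^{O(|E|+d)}$ boards in time $2^{O(|E|+d)}$ so that the following holds. For every $f\colon E\to[d]$, some listed board has a valid plan in which the values are given by $f$, the switches $G(\tau_e,e)$ are on, and all other switches are off.
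\end{lemma}
We call this the \emph{intended plan} for $f$. The idea of guessing how often each value occurs, so that an assignment becomes a bijection, comes from the lower bound for \textsc{Subgraph Isomorphism}~\cite{CFG}.
\begin{proof}
Identify both the items and the tokens with $[m]$, and the roles other than $x_0$ with $1,\dots,|X|-1$. Try all of the at most $2^{m+d}$ nondecreasing sequences of labels. For the right one, there is a permutation $i\mapsto e_i$ such that token $i$ has label $f(e_i)$.

Take a prime $p$ with $2|X|m\le p\le4|X|m$. Create a step $(x,y)$ for each role $x\ne x_0$ and each $y\in\mathbb F_p$. Given distinct slopes $\sigma_1,\dots,\sigma_m\in\mathbb F_p$, let $G(i,e)$ use the step $(x,e+x\sigma_i)$ in role $x$. Two switches of the same item share only their anchors. Two switches of different items share at most one step.

We want the switches $G(i,e_i)$ to be pairwise disjoint. Together with distinctness of the slopes, this forbids at most $|X|$ values for each difference $\sigma_i-\sigma_{i'}$. We choose the slopes in rounds. In each round, propose $\sigma_i=\lambda i+\mu$ for all unsettled $i$, with $\lambda,\mu\in\mathbb F_p$ uniformly random. The difference between a proposed slope and any other proposed or settled slope is uniform. So a given $i$ is involved in a forbidden difference with probability at most $|X|m/p\le1/2$, and some pair $(\lambda,\mu)$ settles at least half of the remaining indices. The outcome is described by a pair and a subset of the remaining indices for each round. This gives at most $2^{2m}p^{O(1+\log m)}=2^{O(m)}$ possibilities, and we list those with distinct slopes.

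For the right board, turn on the disjoint switches $G(i,e_i)$ and give all other new steps their private users. Two steps share a user only if they lie in the same switch $G(i,e_i)$ and are not both anchors. No other switch contains two such steps, so all other switches are off.
\end{proof}

When items share anchors we need several boards, and we must control where steps of different boards can meet.

\begin{lemma}\label{lem:classes}
Suppose that each of $K$ items has one of $O(1)$ types and a nonempty set of $O(1)$ \emph{sites}, and that each site belongs to $O(K/d^4)$ items. Some pairs of items that share a site are \emph{linked}, and each item is linked to $O(d)$ others. Then in polynomial time the items can be partitioned into $O(K/d)$ classes, each of a single type, such that:
\begin{enumerate}
\item[(C1)] no two items of a class share a site;
\item[(C2)] if $e$ and $e'$ are linked, then every site that occurs in both their classes is a site of both $e$ and $e'$.
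\end{enumerate}
\end{lemma}
\begin{proof}
The partition into singletons satisfies both conditions. Call two classes linked if they contain linked items. Merge two classes of the same type, each with fewer than $d$ items, if they share no site and neither shares a site with a class linked to the other. This preserves (C1) and (C2). Repeat as long as possible.

Every class has fewer than $2d$ items. So it is linked to $O(d^2)$ classes and shares a site with $O(K/d^3)$ classes. The conditions on sites therefore exclude only $O(K/d)$ partners for it. At the end, each type has $O(K/d)$ classes with fewer than $d$ items, and there are at most $K/d$ other classes.
\end{proof}

Choosing one board from Lemma~\ref{lem:board} for each class gives $2^{O(K)}$ combinations, each with $O(K)$ steps and users. Below, to \emph{reduce} an instance to several instances means that it is a yes-instance if and only if at least one of them is.

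We now show how a scattered conflict yields switches with no intermediate positions. Suppose that $R\in\Gamma$ has a scattered conflict $h_1,\dots,h_q$ at $a$. Among those of order $q$, choose one with the fewest givers. Let $X_i$ and $W_i$ be the sets of givers and receivers of $h_i$. Let $W$ consist of all receivers and all entries of $a$ that are not givers.

We treat the elements of $X_1\cup\dots\cup X_q\cup W$ as placeholders. Placing a step on each of them, and substituting into $a$, gives a constraint with relation $R$, which we call an \emph{application}. Switch type $i$ is $(X_i,W_i,h_i)$, with any distinguished role.

A switch of type $i$ has one \emph{guard} for every $I\subsetneq[q]\setminus\{i\}$. This is the application that has the switch on $X_i\cup W_i$, and distinct dummies on $W\setminus W_i$ and on the sets $X_j$ with $j\notin I\cup\{i\}$. For $j\in I$, each $x\in X_j$ gets the same step as $h_j(x)$.

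\begin{lemma}\label{lem:guard}
Under an authorized plan, a switch of a board satisfies all its guards if and only if it is on or off.
\end{lemma}
\begin{proof}
If the switch is off, the guard for $I$ has the pattern of $a^I$. If it is on, the guard has the pattern of $a^{I\cup\{i\}}$. Both tuples lie in $R$.

Suppose that the guards hold but the switch is neither on nor off. Each block of its pattern on $X_i\cup W_i$ contains at most one target. Choose a representative of each block, taking the target if there is one. Let $X''$ be the set of roles that are representatives, and let $X'=X_i\setminus X''$. Then $X'\ne\emptyset$ because the switch is not off, and $X''\ne\emptyset$ because it is not on. Let $g$ be the handover that sends each element of $X'$ to its representative. Since the pattern of the switch refines the on pattern, performing $g$ and then $h_i|_{X''}$ is the same as performing $h_i$.

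For $I\subseteq[q]\setminus\{i\}$, let $b^I$ be obtained from $a^I$ by performing $g$. The guards say that $b^I\in R$ for all $I\subsetneq[q]\setminus\{i\}$. If $b^{[q]\setminus\{i\}}\notin R$, then replacing $h_i$ by $g$ gives a conflict at $a$. Otherwise, replacing $h_i$ by $h_i|_{X''}$ gives a conflict at $b^\emptyset$. In either case the new handover has its receivers in $W_i\cup X''$, and no element of $X''$ is a receiver of another handover. So we have a scattered conflict of order $q$ with fewer givers, a contradiction.
\end{proof}

If all switches of a board are guarded, then $G(\tau_e,e)$ is on in every valid plan, since it is not off.

\begin{lemma}\label{lem:clique}
If $\Gamma$ has a scattered conflict of order 2, then $k\times k$ \textsc{Clique} reduces in time $2^{O(k)}$ to $2^{O(k)}$ instances of $\WSP(\Gamma)$ with $O(k)$ steps and users.
\end{lemma}
\begin{proof}
For $i=1,2$, take a board of type $i$ over $[k]$ whose items are the $k$ rows. The two boards have separate anchors. Try all pairs of boards from Lemma~\ref{lem:board}, and guard every switch.

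A switch $G(\tau,e)$ \emph{represents} the vertex in row $e$ whose column is the label of $\tau$. Consider a switch of type 1 and a switch of type 2 that represent either different vertices of one row, or nonadjacent vertices of different rows. As $W_1\cap W_2=\emptyset$, there is an application containing both switches, with distinct dummies on the rest of $W$. Add it. The boards have no users in common, so for switches that are on or off this constraint fails exactly when both are on.

In a valid plan, the two boards therefore give every row the same value, and these values form a clique. Conversely, the intended plans for a clique satisfy all constraints.
\end{proof}

\begin{lemma}\label{lem:grid}
If $\Gamma$ has a scattered conflict of order $q\ge3$, then \textsc{$q$-Grid CSP} reduces in time $2^{O(K)}$ to $2^{O(K)}$ instances of $\WSP(\Gamma)$ with $O(K)$ steps and users.
\end{lemma}
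\begin{proof}
The items are the lines, and the type of a line is its direction. Its sites are the $q-1$ hyperplanes $\{z:z_j=y\}$ that contain it. Two lines are linked if they meet in a constrained point; they then share $q-2\ge1$ sites. A hyperplane contains $O(K/M)=O(K/d^4)$ lines, so Lemma~\ref{lem:classes} applies.

Since the conflict is scattered, for each $w\in W$ we can choose $\iota(w)\in[q]$ with $w\notin W_{\iota(w)}$. Create an anchor $(w,y)$ for all $w\in W$ and $y\in[M]$, and associate it with the site $\{z:z_{\iota(w)}=y\}$. A line in direction $i$ through a point $z$ gets the anchors $(w,z_{\iota(w)})$, $w\in W_i$. They do not depend on the choice of $z$, because $\iota(w)\ne i$. By (C1), the anchors within a class are distinct.

Give each class of direction $i$ a board of type $i$ over $[d]$, trying all combinations, and guard every switch. Let $z$ be a constrained point, lying on lines $e_1,\dots,e_q$. For all tokens $\tau_1,\dots,\tau_q$ of the respective boards whose labels form a tuple forbidden at $z$, add the following application. It has the new steps of $G(\tau_i,e_i)$ on $X_i$, and the anchor $(w,z_{\iota(w)})$ on each $w\in W$. If all $q$ switches are on, it has the pattern of $a^{[q]}$ and fails. Hence the values in a valid plan solve the grid instance.

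Conversely, take the intended plans for a solution. The guards hold. Consider an application added at $z$, and let $I$ be the set of indices of its switches that are on. Its labels are forbidden, so $I\ne[q]$. We claim that it has the pattern of $a^I$. It suffices to show that a new step $s$ of one of its off switches shares its user with no other step of the application.

This is clear if $s$ has its private user. Otherwise $s$ has the user of an anchor $(w,y)$, and $y\ne z_{\iota(w)}$ because its switch is off. So $s$ differs from all anchors of the application, and hence from all steps of its on switches. It also differs from the other steps of its own switch. If a step of another off switch had the same user, then the site of $(w,y)$ would occur in the classes of two lines linked at $z$. By (C2) this site would contain $z$, contrary to $y\ne z_{\iota(w)}$.
\end{proof}

Lemma~\ref{lem:grid} is needed only for large arities.

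\begin{lemma}\label{lem:nine}
A relation that has a scattered conflict, but none of order 2, has arity at least 9.
\end{lemma}
\begin{proof}
Take a scattered conflict $h_1,\dots,h_q$ at $a$ of least order $q\ge3$. The handovers other than $h_i$ form a conflict of order $q-1$ at $a^{\{i\}}$, so they have a common receiver. These $q$ receivers are distinct, since the original conflict is scattered. Hence there are at least $q(q-1)$ givers, which settles the case $q\ge4$.

Let $q=3$. For each pair of handovers, consider the coordinates that their common receivers hold in $a^{[3]}$. These three sets are disjoint, and each has at least two elements. We show that each has at least three.

Suppose that the set for $h_1,h_2$ has two elements. Then $h_1$ and $h_2$ have just one common receiver $w$. It does not occur in $a$, and it receives from just one giver $u_1$ of $h_1$ and one giver $u_2$ of $h_2$. Remove $u_i$ from $h_i$ to obtain $h_i'$, for $i=1,2$. This handover is nonempty, since $h_i$ shares a receiver with $h_3$. Sending only one of $u_1,u_2$ to $w$ does not change a pattern. So performing just one of $h_1',h_2'$ on $a$ or on $a^{\{3\}}$ gives a tuple in $R$.

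Now $h_1'$ and $h_2'$ have no common receiver, and there is no scattered conflict of order 2. Performing both on $a$ therefore gives a tuple $b\in R$, and performing both on $a^{\{3\}}$ also gives a tuple in $R$. The latter is the result of performing $h_3$ on $b$. The handover $u_1\mapsto u_2$ turns $b$ into a tuple with the pattern of $a^{\{1,2\}}\in R$. Together with $h_3$, it gives the pattern of $a^{[3]}\notin R$. This is a scattered conflict of order 2 at $b$, a contradiction.
\end{proof}

It remains to show that every language that is not locally regular can encode 3-SAT with few steps, and to collect the results.

\begin{theorem}\label{thm:sat}
If $\Gamma$ is not locally regular, then 3-SAT with $N$ clauses reduces in time $2^{O(N/\log N)}$ to $2^{O(N/\log N)}$ instances of $\WSP(\Gamma)$ with $O(N/\log N)$ steps and users. Consequently, time $O^*(2^{O(k)})$, $O^*(2^{o(k\sqrt{\log k})})$ or $O^*(2^{o(k\log k)})$ for $\WSP(\Gamma)$ gives time $2^{O(N/\log N)}$, $2^{o(N/\sqrt{\log N})}$ or $2^{o(N)}$, respectively, for 3-SAT.
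\end{theorem}
\begin{proof}
Let $R\in\Gamma$ be a relation that is not locally regular. If $B$ is a union of blocks of $P$, let $P+B$ be the result of merging them. Call $(P,Q,B)$ a \emph{bad triple} if $P,Q\in R$, $P\le Q$, $B$ is a block of $Q$, and $P+B\notin R$.

\emph{Case 1: there is no bad triple.} Since $R$ is not locally regular, there are then $P\in R$ and $Q\ge P$ such that $Q\notin R$, but $P+B\in R$ for every block $B$ of $Q$. Choose a minimal set of blocks $B_1,\dots,B_m$ of $Q$ with $P+B_1+\dots+B_m\notin R$. Then $m\ge2$. Merging $B_1$ and merging $B_2$ form a scattered conflict of order 2 at $P+B_3+\dots+B_m$.

By Lemma~\ref{lem:clique}, it suffices to reduce to $k\times k$ \textsc{Clique} with $k=O(N/\log N)$. This is standard; compare~\cite{LMS}. Split the clauses into $k$ groups of at most $\frac13\log k$ clauses. Each row lists the satisfying assignments of one group, padded with isolated vertices, and consistent assignments are adjacent.

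\emph{Case 2: there is a bad triple.} Choose one with $|P|-|Q|$ minimum. Let $P'\in R$ with $P<P'\le Q$. By minimality $(P',Q,B)$ is not bad, so $P'+B\in R$. Then $(P,P'+B,B)$ is bad, and minimality gives $P'+B=Q$. Thus every such $P'$ agrees with $Q$ outside $B$.

By repeating steps, we may identify the coordinates within each block of $P$, and so assume that $P$ consists of singletons. Since $P+B$ is neither $P$ nor $Q$, the block $B$ and some other block $B'$ of $Q$ each have at least two elements. Define a switch type by taking one element of each block of $Q$ as a target, and mapping the other elements of that block to it. Let $x_0\in B$ be the distinguished role and let $x_1\in B'$ be another role. Let $w_0$ and $w_1$ be their targets. We will impose $R$ on every switch. This constraint holds if the switch is on or off. By the previous paragraph, in a valid plan,
\begin{equation}\label{eq:imp}
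\text{if $x_0$ has the user of $w_0$, then $x_1$ has the user of $w_1$.}
\end{equation}

By the usual linear-size transformation, we may assume that each variable of the formula occurs in at most three clauses. Consider the occurrences $(v,c)$ of a variable $v$ in a clause $c$. Two occurrences are \emph{neighbours} if they have the same variable or the same clause. The formula is satisfiable if and only if each occurrence can choose one of the at most seven satisfying assignments of its clause, so that the choices of neighbours are consistent.

Let $M=\lceil N^{1/3}\rceil$, $\ell=\lfloor\frac14\log_7M\rfloor$ and $d=7^\ell$, where $N$ is large. Split the variables evenly into $M$ \emph{rows} and the clauses evenly into $M$ \emph{columns}. For each row and column, split the occurrences belonging to both into as few groups of size at most $\ell$ as possible. These groups are the items. Their number is $K=\Theta(N/\ell)+O(M^2)=\Theta(N/\log N)$. The sites of an item are its row and its column. Two items are linked if they contain neighbouring occurrences. Each item has at most $4\ell$ links, and each site belongs to $O(N/(M\ell)+M)=O(K/d^4)$ items. Apply Lemma~\ref{lem:classes}.

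Create one anchor for each row and each column. An item uses the anchor of its row for $w_0$, that of its column for $w_1$, and anchors of its own for the other targets. Give each class a board over $[d]$, trying all combinations, and impose $R$ on every switch. For each item $e$, encode the internally consistent choices for its occurrences by distinct labels. If the label of a token encodes no such choice for $e$, remove the user of $\alpha_e(w_0)$ from its authorization list.

For linked items $e,e'$, fix a common site. Let $x=x_0$ if it is a row and $x=x_1$ if it is a column. For all tokens $\tau,\tau'$ of their boards whose labels encode inconsistent choices for $e$ and $e'$, require that the steps of role $x$ in $G(\tau,e)$ and $G(\tau',e')$ have different users.

In a valid plan, by~\eqref{eq:imp}, the steps of roles $x_0$ and $x_1$ in $G(\tau_e,e)$ have the users of the row and column anchors of $e$. So the values of linked items are consistent, and the formula is satisfiable.

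Conversely, take the intended plans for the values given by a satisfying assignment. Suppose that the steps of role $x$ in $G(\tau,e)$ and $G(\tau',e')$ share a user, where $e$ and $e'$ are linked. This is the user of the anchor of a site that occurs in both classes. By (C2) it is a site of both $e$ and $e'$, so neither switch is off. Hence $\tau=\tau_e$ and $\tau'=\tau_{e'}$, and their labels encode consistent choices. Thus no constraint is violated.
\end{proof}

\begin{theorem}\label{thm:hard}
Let $\Gamma$ be a language that is not centred, and let $q$ be the least order of a scattered conflict of one of its relations. Suppose that $\WSP(\Gamma)$ can be solved in time $O^*(2^{o(k\log k)})$.
\begin{enumerate}
\item[(a)] If $q=2$, then $k\times k$ \textsc{Clique} can be solved in time $2^{o(k\log k)}$.
\item[(b)] If $q\ge3$, then \textsc{$q$-Grid CSP} can be solved in time $2^{o(K\log K)}$.
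\end{enumerate}
If all relations of $\Gamma$ have arity at most 8, then $q=2$.
\end{theorem}
\begin{proof}
Run the assumed algorithm on the instances produced by Lemma~\ref{lem:clique} or Lemma~\ref{lem:grid}. There are single-exponentially many of them, and each has polynomial size and linearly many steps. This gives (a) and (b). The last statement is Lemma~\ref{lem:nine}.
\end{proof}

\end{document}
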